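# Gradient Unrolling without Convexity: Sharp Bias Bounds for Bi-level Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level score matching (BiSM) trains energy-based latent variable models by differentiating through $N$ steps of gradient descent on a variational posterior. Its gradient bias is known to vanish when the lower level is strongly convex. This paper replaces strong convexity by a condition on the training loss. If a smooth lower level objective approaches its minimum at the rate $n^{-\gamma}$, $\gamma>2$, uniformly in the model parameters, then the bias is $O(N^{-(\gamma-2)/2})$ at every interior parameter, with a dimension-free constant. No convexity, uniqueness, Polyak–Łojasiewicz inequality or Morse–Bott structure is assumed. The bound improves to $O(N^{-(\gamma-1)/2})$ under a calibration property, which we verify for denoising BiSM with finitely many latent states. Both exponents are optimal. So is the threshold: at $\gamma=2$ the bias can diverge for polynomial objectives. For lower levels that are only $C^3$, the threshold is $3$, and this case contains the original BiSM theorem.

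## 1 Introduction

Score matching (SM) [11] fits an energy-based model without evaluating its normalizing constant. With latent variables, the score itself depends on an intractable posterior. Bao et al. [3] proposed BiSM, in which a lower level problem fits a variational posterior and a higher level problem uses it to approximate the score. The model is updated by differentiating through $N$ lower level gradient steps.

Their main guarantee [3, Theorem 2] bounds the bias of this gradient by
$$(A+BN)\kappa^N|\phi^0-\phi^*|+C\kappa^N$$
for some $\kappa<1$. It requires strong convexity, and the general case was left open. Later analyses of the bias rely on contraction [10, 13, 16], on special objectives [1], or on a Morse–Bott structure that forces eventual linear convergence [2]. Overparameterized posteriors need not have any of these properties. Their Hessians can change rank, and their losses can decay like a power of the number of steps. We therefore ask:

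> *If we know only how fast the lower level loss decreases, what can be said about the unrolled gradient?*

We determine the worst-case answer for power-law decay. For smooth objectives, a loss of order $n^{-\gamma}$ with $\gamma>2$ gives a bias of order $N^{-(\gamma-2)/2}$, or $N^{-(\gamma-1)/2}$ under calibration (Theorem 1). Under the $C^3$ regularity of [3], convergence holds for $\gamma>3$ (Theorem 2). The two exponents and the two thresholds cannot be improved (Theorem 3). We then obtain a stationarity guarantee for BiSM with a nonconvex lower level (Corollary 5).

## 2 Preliminaries

**Bi-level score matching.** Let $p(v,h;\theta)\propto\tilde p(v,h;\theta)$ be the model and $q(h|v;\phi)$ the variational posterior. An SM objective has the form $\mathcal J(\theta)=\mathbb E\,\mathcal F(\nabla_v\log p(v;\theta),\epsilon,v)$. For a divergence $\mathcal D$, BiSM uses
$$\mathcal J_{Bi}(\theta,\phi)=\mathbb E\,\mathbb E_{q(h|v;\phi)}\mathcal F\Big(\nabla_v\log\frac{\tilde p(v,h;\theta)}{q(h|v;\phi)},\epsilon,v\Big),\qquad \mathcal G(\theta,\phi)=\mathbb E\,\mathcal D\big(q(\cdot|v;\phi)\,\|\,p(\cdot|v;\theta)\big).$$
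The *nonparametric assumption* says that, for every $\theta$, some admissible $\phi$ reproduces the true posterior. Then $\mathcal J_{Bi}(\theta,\phi)=\mathcal J(\theta)$ at every lower level minimizer [3, proof of Theorem 1].

**Gradient unrolling.** Like the theorem of [3], our results concern a general higher level objective $F$ and lower level objective $G$. These may be $(\mathcal J_{Bi},\mathcal G)$ or their minibatch versions. They are defined on $\Theta\times\Phi$, where $\Theta\subset\mathbb R^d$ is open and $\Phi\subset\mathbb R^{d'}$ is open and convex. From a fixed $\phi^0$, put
$$\phi^{n+1}(\theta)=\phi^n(\theta)-\alpha\nabla_\phi G(\theta,\phi^n(\theta)),\qquad F_n(\theta)=F(\theta,\phi^n(\theta)).$$
When $\phi^n\to\phi^\infty$, write $J(\theta)=F(\theta,\phi^\infty(\theta))$. The *bias* is $|\nabla F_N-\nabla J|$. Throughout, $|\cdot|$ denotes the Euclidean or operator norm.

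**Loss decay.** The excess loss is $E(\theta,\phi)=G(\theta,\phi)-\inf_{\phi'\in\Phi}G(\theta,\phi')$. We say that $\mathrm H(\ell,\gamma)$ holds if:

1. $F\in C^2$ and $G\in C^\ell$, their derivatives of positive order up to these orders are bounded by $L$, and $\alpha|\nabla_\phi^2G|\le1$.
2. The closed ball of radius $r>0$ about every iterate $\phi^n(\theta)$ lies in $\Phi$.
3. $E(\theta,\phi^n(\theta))\le R(n+1)^{-\gamma}$ for all $\theta\in\Theta$ and $n\ge0$.

No regularity of the optimal value or of the solution set is assumed. Since $\Phi$ can be restricted, local minima are allowed.

Let $\Theta_\rho$ be the set of points whose closed $\rho$-ball lies in $\Theta$, where $0<\rho\le 1$. In Theorems 1 and 2, constants depend only on $\ell,\gamma,L,\alpha,r,R,\rho$, and on $\kappa$ where it appears. They do not depend on $d$ or $d'$.

## 3 Method

We analyze the unrolling procedure of [3] without modifying it.

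### 3.1 From Loss Decay to Gradient Bias

Call a problem *calibrated* if
$$|F(\theta,\phi)-J(\theta)|\le L\sqrt{E(\theta,\phi)}\quad\text{on }\Theta\times\Phi. \tag{1}$$

**Theorem 1** (Bias without convexity, proof in Appendix A.2). *Let $\gamma>2$, let $k\ge\gamma+5$ be an integer, and suppose that $\mathrm H(k+2,\gamma)$ holds. Then $\phi^n(\theta)$ converges to a minimizer $\phi^\infty(\theta)$ of $G(\theta,\cdot)$, and $\phi^\infty\in C^1(\Theta)$. For all $\theta\in\Theta_\rho$ and $N\ge1$:*

*(a) We have*
$$|D\phi^N(\theta)-D\phi^\infty(\theta)|+|\nabla F_N(\theta)-\nabla J(\theta)|\le CN^{-(\gamma-2)/2}. \tag{2}$$

*(b) If the problem is calibrated, the bias is at most $CN^{-(\gamma-1)/2}$.*

*(c) If also $E(\cdot,\phi^n(\cdot))\le R\kappa^{2n}$ on $\Theta$ for all $n$, with $\kappa\in(0,1)$, the left side of (2) is at most $C\sqrt N\kappa^{(1-1/k)N}$.*

The proof shows that, at step $n$, each derivative in $\theta$ costs only a factor $\sqrt n$. The lower level gradient is $O(n^{-(\gamma+1)/2})$, so its derivative is $O(n^{-\gamma/2})$. This is summable exactly when $\gamma>2$.

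A shorter argument works under the regularity assumed in [3].

**Theorem 2** (The $C^3$ case, proof in Appendix A.3). *Suppose that $\mathrm H(3,\gamma)$ holds with $\gamma>3$. Then the iterates converge to a $C^1$ selection of minimizers, and on $\Theta_\rho$ the left side of (2) is at most $CN^{-(\gamma-3)/4}$. Under the geometric decay in Theorem 1(c), it is at most $C\sqrt N\kappa^{N/2}$.*

Section 5.1 deduces [3, Theorem 2] from this result.

**Theorem 3** (Optimality, proof in Appendix A.4). *The following hold with $\Theta=(-\frac14,\frac14)$.*

*(a) For every $\gamma>2$ and $N\ge1$, there is a polynomial problem satisfying $\mathrm H(\ell,\gamma)$ for all $\ell$ whose bias at $0$ is at least $cN^{-(\gamma-2)/2}$. There is also a calibrated one with bias at least $cN^{-(\gamma-1)/2}$. Neither $c>0$ nor the constants in the hypotheses depend on $N$.*

*(b) There is a polynomial problem satisfying $\mathrm H(\ell,2)$ for all $\ell$ whose bias at $0$ equals $1$ for every $N$. There is also a calibrated one with $J\equiv0$ and $\sup_{|\theta|\le1/8}|\nabla F_N(\theta)|\ge cN/\log^2N$ for all large $N$.*

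*(c) For every $\gamma<3$, there is a problem satisfying $\mathrm H(3,\gamma)$ whose bias at $0$ equals $1$ for every $N$.*

### 3.2 Consequences for BiSM

For $(F,G)=(\mathcal J_{Bi},\mathcal G)$, the nonparametric assumption gives $E=\mathcal G$ and $J=\mathcal J$. Theorems 1 and 2 then bound the distance to the exact SM gradient, whichever minimizer is reached.

Calibration also holds in a standard setting. In denoising SM [17], $v$ is a noisy observation and $\mathcal F=|\text{score}-\tau|^2$, with a target $\tau$ determined by the noise.

**Proposition 4** (Calibration of denoising BiSM, proof in Appendix A.5). *Consider denoising SM with the KL divergence at the lower level. Suppose that:*

1. *$h$ takes finitely many values, and $\mathcal J$ is bounded on $\Theta$;*
2. *$v$ has a positive $C^1$ density with finite Fisher information, as it does under Gaussian noise;*
3. *$\log p(h|v;\theta)$ and $\log q(h|v;\phi)$ are $C^2$ in $v$, with uniformly bounded first and second $v$-derivatives.*

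*Then $|\mathcal J_{Bi}-\mathcal J|\le C\sqrt{\mathcal G}$, with $C$ independent of $(\theta,\phi)$.*

Now consider the outer update $\theta_{t+1}=\theta_t-\beta\nabla F_N(\theta_t)$. The triple $(F,G,\phi^0)$ may be random and may change with $t$, which allows minibatches and warm starts.

**Corollary 5** (Stationary points of SM, proof in Appendix A.6). *Suppose that $\nabla\mathcal J$ is $\Lambda$-Lipschitz on $\mathbb R^d$ and $\mathcal J(\theta_0)-\inf\mathcal J\le\Delta$. Suppose that Theorem 1 applies at each $\theta_t$ with common constants. Finally, suppose that, given the past, $\nabla J(\theta_t)$ has mean $\nabla\mathcal J(\theta_t)$ and variance at most $\sigma^2$. Then for $0<\beta\le1/(4\Lambda)$,*
$$\frac1T\sum_{t<T}\mathbb E|\nabla\mathcal J(\theta_t)|^2\le\frac{4\Delta}{\beta T}+4\Lambda\beta\sigma^2+CN^{-(\gamma-2)}.$$
*Under calibration, the last term is $CN^{-(\gamma-1)}$.*

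For the population objectives under the nonparametric assumption, the last hypothesis holds with $\sigma=0$. A depth of $O(\varepsilon^{-2/(\gamma-2)})$ suffices for $\varepsilon$-stationarity, or $O(\varepsilon^{-2/(\gamma-1)})$ under calibration.

## 4 Related Work

The convergence of derivatives of contractive iterations goes back to Gilbert [8]. Ablin et al. [1] and Grazzi et al. [10] give bounds of order $N\kappa^N$. Scieur et al. [16] and Mehmood et al. [13] study the transient behavior of this error. Ablin et al. also treat a class of power losses with $F=G$, and our simplest counterexample uses a loss of this kind.

The closest nonconvex result is that of Arbel and Mairal [2]; see also Falconer [6]. Under a parametric Morse–Bott condition, they prove that the limit of gradient flow is differentiable near local minimizers and that the derivatives converge. That condition implies a locally uniform Polyak–Łojasiewicz (PL) inequality. We treat discrete gradient descent, allow singular solution sets and sublinear convergence, and obtain optimal rates.

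Zhang and Razaviyayn [18] study nonconvex unrolling through the finite-depth objective $F_N$. They transfer stationarity to the exact objective under strong convexity. Chen et al. [5] give hardness results for convex lower levels and positive results under PL.

Bao et al. [4] avoid unrolling by a covariance estimator specific to latent variable models. Under boundedness assumptions, its bias is of the order of the square root of the KL divergence. Our lower bounds concern unrolling for general pairs $(F,G)$ and do not apply to that estimator.

Our proof uses several classical ideas: Landau–Kolmogorov interpolation [12], derivative bounds for nonnegative functions in the manner of Glaeser [9] and Fefferman and Phong [7], and Hessian norms as in the theory of self-concordance [14]. The dyadic summation follows Bernstein's proof of the inverse theorem of approximation. The new step is an energy estimate that propagates these bounds along gradient descent.

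## 5 Examples

### 5.1 Strongly Convex and PL Lower Levels

In [3, Theorem 2], the parameters and iterates lie in compact convex sets on which $\nabla_\phi^2G$ is positive definite. By compactness, $\nabla_\phi^2G\succeq\mu I$ for some $\mu>0$ on slightly larger convex open sets, where the derivatives are also bounded. For small $\alpha$ and $\theta'$ close to an admissible $\theta$, contraction gives, by induction,
$$|\phi^n(\theta')-\phi^n(\theta)|\le L|\theta'-\theta|/\mu.$$
Thus the iterates keep a fixed margin on a ball of fixed radius about $\theta$, and the excess loss decays geometrically there. Theorem 2 bounds the bias by $C\kappa_1^N$ for some $\kappa_1<1$, uniformly in $(\theta,\phi^0)$. This implies the inequality stated in [3].

More generally, suppose only that $|\nabla_\phi G|^2\ge2\mu E$ along the trajectories. The excess loss then contracts by $1-\alpha\mu$ at each step [15], so condition 3 holds for every $\gamma$.

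### 5.2 Lower Levels without a Spectral Gap

**Source conditions.** Let $G=\frac12|B(\theta)(\phi-\phi^\dagger(\theta))|^2$, where $B$ and $\phi^\dagger$ are bounded with bounded derivatives. Suppose that $\phi^0-\phi^\dagger=(B^\top B)^{\nu/2}w(\theta)$ with $w$ bounded. Then
$$E(\theta,\phi^n)\le C\sup_{0\le\lambda\le1/\alpha}\lambda^{1+\nu}(1-\alpha\lambda)^{2n}\le C(n+1)^{-(1+\nu)}.$$
Theorem 1 applies for $\nu>1$. The rank of $B(\theta)$ may change, and its nonzero singular values may be arbitrarily small.

**A singular nonconvex problem.** Let $G=\frac12\theta^2(xy-\theta^2)^2$, with $|\theta|<\frac14$, $\alpha=1$, and $\Phi$ the open unit ball about $\phi^0=(1,0)$. One step multiplies $u=xy-\theta^2$ by $1-\theta^2(x^2+y^2)+\theta^4uxy$. While $|\phi^n-\phi^0|\le\frac14$ and $|u|\le\theta^2$, this factor lies in $[0,1-\theta^2/2]$. The total displacement is then at most $\frac52\theta^2<\frac14$, so both conditions persist. Hence
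$$E(\theta,\phi^n)\le\tfrac12\theta^6e^{-n\theta^2}\le C(n+1)^{-3}.$$
Theorem 1 gives a bias of $O(N^{-1/2})$ uniformly near $\theta=0$. There, the critical set consists of two crossing surfaces and no uniform PL inequality holds.

## 6 Conclusion and Discussion

For smooth objectives, uniform loss decay at a power faster than $n^{-2}$ makes unrolled gradients consistent. We have determined the worst-case bias for every such power, and shown that decay at the rate $n^{-2}$ is insufficient.

Loss decay is a hypothesis, and we do not establish it for deep variational posteriors. We do not claim that the smoothness order in Theorem 1 or the rate in Theorem 2 is optimal. Under strong convexity, the contraction argument of [3] gives a better explicit geometric base than ours, although the loss in Theorem 1(c) vanishes as $k$ grows.

## A Proofs and Derivations

### A.1 Preparations for Theorems 1 and 2

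In A.1–A.3 we replace $G$ by $\alpha G$ and adjust $L$ and $R$. Thus $\alpha=1$ and $|\nabla_\phi^2G|\le1$.

The Landau–Kolmogorov inequality [12] states that, for $f\in C^k(\mathbb R)$ with $f$ and $f^{(k)}$ bounded, and $0<j<k$,
$$|f^{(j)}|_\infty\le C_k|f|_\infty^{1-j/k}|f^{(k)}|_\infty^{j/k}. \tag{3}$$
Pairing with unit vectors extends it to vector-valued $f$ with the same constant. By Young's inequality, for all $\delta,\varepsilon>0$,
$$\delta^{2j}|f^{(j)}|_\infty^2\le\varepsilon\,\delta^{2k}|f^{(k)}|_\infty^2+C_{k,\varepsilon}|f|_\infty^2. \tag{4}$$

**Lemma 6.** *Let $f:\Phi\to[0,\infty)$, and let the closed $r$-ball about $x$ lie in $\Phi$.*

*(i) If $\ell\in\{3,4\}$, $f\in C^\ell$, $|D^\ell f|\le L$, and $f(x)\le t^\ell$ with $0<t\le r$, then $\nabla^2f(x)\succeq-(2+L)t^{\ell-2}I$.*

*Now suppose that $f\in C^4$, $|D^4f|\le L$, $0<\delta\le r/2$, and $f(x)\le c_0\delta^4$, where $c_0=(4+2L)^{-2}$. Put $\|a\|^2=D^2f(x)[a,a]+\delta^2|a|^2$. With $C$ depending only on $L$:*

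*(ii) $\|a\|^2\ge\delta^2|a|^2/2$.*

*(iii) $f(x+a)\le C\delta^4$ whenever $\|a\|\le\delta^2$. Moreover, $|D^3f(x)[a,b,c]|\le C\delta^{-2}\|a\|\|b\|\|c\|$ for all $a,b,c$.*

*(iv) If $|y-x|\le\delta$ and $f(y)\le\delta^4$, then $D^2f(y)[a,a]\le C\|a\|^2$ for all $a$.*

*Proof.* For a unit vector $a$, Taylor's formula gives
$$0\le f(x+ta)+f(x-ta)\le2f(x)+t^2D^2f(x)[a,a]+Lt^\ell.$$
This proves (i). Taking $\ell=4$ and $t=c_0^{1/4}\delta$ proves (ii).

If $\|a\|\le\delta^2$, then $|a|\le\sqrt2\delta$, and
$$f(x+a)+f(x-a)\le2f(x)+\|a\|^2+L|a|^4\le C\delta^4.$$
Thus $0\le f(x+ta)\le C\delta^4$ for $|t|\le1$. The cubic Taylor polynomial of this function of $t$ is therefore bounded by $C\delta^4$ on $[-1,1]$, and so are its coefficients. By homogeneity, $|D^3f(x)[a,a,a]|\le C\delta^{-2}\|a\|^3$ for all $a$. Polarization gives (iii).

For (iv), let $\psi(t)=f(x+t(y-x))$. On $[-\frac12,\frac32]$ we have $|\psi^{(4)}|\le L\delta^4$, so
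$$\psi(-\tfrac12)-4\psi(0)+6\psi(\tfrac12)-4\psi(1)+\psi(\tfrac32)\le L\delta^4/16.$$
Nonnegativity gives $\psi(\pm\frac12)\le C\delta^4$. The second difference at $0$ then gives $\psi''(0)\le C\delta^4$, and hence $\|y-x\|\le C\delta^2$. By (ii) and (iii),
$$D^2f(y)[a,a]\le D^2f(x)[a,a]+D^3f(x)[y-x,a,a]+L\delta^2|a|^2\le C\|a\|^2.\qquad\square$$

Suppressing $\theta$, define for $t\in[0,1]$
$$\delta_n=(n+1)^{-1/2},\quad g_n=\nabla_\phi G(\phi^n),\quad x_{n,t}=\phi^n-tg_n,\quad A_n=\int_0^1\nabla_\phi^2G(x_{n,t})\,dt.$$
The matrix $A_n$ is symmetric, and
$$g_{n+1}=(I-A_n)g_n. \tag{5}$$
Since $\Phi$ is convex, it contains the closed $r$-ball about each $x_{n,t}$.

**Lemma 7.** *Suppose that $\mathrm H(3,\gamma)$ holds with $\gamma>3$, or that $\mathrm H(4,\gamma)$ holds with $\gamma>2$. Then*
$$E(x_{n,t})\le R\delta_n^{2\gamma},\qquad \nabla_\phi^2G(x_{n,t})\succeq-\eta_nI,\qquad |g_n|\le C\delta_n^{\gamma+1},$$
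*where $\eta_n\ge0$ and $\sum_n\eta_n\le C$. The iterates converge to a minimizer, and $\sum_{i\ge n}|g_i|\le C\delta_n^{\gamma-1}$.*

*Proof.* The descent inequality $E(x_{n,t})\le E(\phi^n)-t|g_n|^2/2$ gives the first claim. Lemma 6(i) gives the second for large $n$, with $\eta_n=C(n+1)^{-\gamma(\ell-2)/\ell}$. This is summable in both cases. The bound $|\nabla_\phi^2G|\le1$ covers the remaining $n$.

By (5), $|g_n|\le|g_i|\prod_j(1+\eta_j)\le C|g_i|$ for $i\le n$. With $m=\lfloor n/2\rfloor$,
$$(n-m+1)|g_n|^2\le C\sum_{i=m}^n|g_i|^2\le CE(\phi^m).$$
This proves the bound on $g_n$. Summation gives the tail bound and convergence. The limit lies in $\Phi$ by condition 2 and has zero excess loss by condition 3. $\square$

**Reduction to one parameter.** Fix $\theta\in\Theta_\rho$, a unit vector $e$ and $M\ge1$. Substitute
$$\theta(s)=\theta+\rho e\sin(s/M),\qquad s\in\mathbb R,$$
and regard $F$ and $G$ as functions of $(s,\phi)$. Primes and superscripts $(j)$ now denote derivatives in $s$. We use three facts.

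- The hypotheses hold for every $s\in\mathbb R$, with constants independent of $M$.
- For fixed $n$, the derivatives of $\phi^n$ and $g_n$ of orders $1,\dots,\ell-1$ are bounded by $C(n)/M$. This follows from the chain rule, and $C(n)$ depends only on $n$ and the allowed constants.
- $(\phi^n)'(0)=(\rho/M)D\phi^n(\theta)e$.

We will choose $M$ depending only on the allowed constants.

### A.2 Proof of Theorem 1

Choose $n_1\ge1$ so that, for all $n\ge n_1$ and with $\delta=\delta_n$,
$$\delta\le r/2,\qquad R\delta^{2\gamma}\le c_0\delta^4,\qquad \sum_{i\ge n}|g_i|\le\delta,$$
$$(1+\delta^2)^{\gamma+1}\big[(1+\delta^2)^{-k}(1+2\delta^2)+\delta^2\big]\le1-\delta^2/2. \tag{6}$$
The first line is possible because $\gamma>2$. The second is possible because its left side is $1+(\gamma+4-k)\delta^2+O(\delta^4)$ and $k\ge\gamma+5$.

For $n\ge n_1$, define the $s$-dependent norms
$$\|a\|_{n,t}^2=\langle a,\nabla_\phi^2G(s,x_{n,t})a\rangle+\delta_n^2|a|^2,\qquad \|a\|_n^2=\langle a,A_na\rangle+\delta_n^2|a|^2.$$
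Lemma 6(ii), applied to $E(s,\cdot)$, gives
$$-\tfrac12\delta_n^2I\preceq A_n\preceq I,\qquad \tfrac12\delta_n^2|a|^2\le\|a\|_n^2\le2|a|^2. \tag{7}$$
For $n_1\le m\le n$, the points $x_{m,t'}$ and $x_{n,t}$ are within distance $\delta_m$. Lemma 6(iv) therefore gives $\|a\|_{n,t}\le C\|a\|_{m,t'}$. Averaging the squares over $t$, $t'$, or both yields
$$C^{-1}\|a\|_n\le\|a\|_{n,t}\le C\|a\|_n,\qquad \|a\|_n\le C\|a\|_m. \tag{8}$$

For suitable $n_0\ge n_1$ and $M$, we prove the following statement by induction on $n\ge n_0$.

> $\mathrm P(n)$: For all $s\in\mathbb R$ and $t\in[0,1]$, we have $|x_{n,t}'|\le1$, and $\|x_{n,t}^{(j)}\|_n\le\delta_n^{2-j}$ for $2\le j\le k$.

In Steps 1–3, all constants are independent of $n_0$ and $M$.

**Step 1: derivatives of the Hessian.** We show that $\mathrm P(n)$ implies
$$|\langle a,A_n^{(j)}b\rangle|\le C\delta_n^{-j}\|a\|_n\|b\|_n,\qquad1\le j\le k. \tag{9}$$

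Write $\delta=\delta_n$ and $X(s)=(s,x_{n,t}(s))$. By $\mathrm P(n)$ and (7), $|X^{(i)}|\le C\delta^{1-i}$ for $1\le i\le k$. The $j$th derivative of $\nabla_\phi^2G(X)[a,b]$ is a sum of a bounded number of terms
$$D^\nu\nabla_\phi^2G(X)[X^{(j_1)},\dots,X^{(j_\nu)}][a,b],\qquad j_1+\dots+j_\nu=j,\quad j_i\ge1.$$

Suppose first that $j\ge2$. A term with $\nu\ge2$ is bounded by
$$C\delta^{\nu-j}|a||b|\le C\delta^{-j}\|a\|_n\|b\|_n.$$
The term with $\nu=1$ is $D_\phi^3G[x_{n,t}^{(j)},a,b]$, because the first coordinate of $X^{(j)}$ vanishes. By Lemma 6(iii), (8) and $\mathrm P(n)$, it is bounded by $C\delta^{-2}\delta^{2-j}\|a\|_n\|b\|_n$. Integrating over $t$ proves (9) for $j\ge2$.

For $j=1$, fix $a\ne0$ and let $\psi(s)=\|a\|_n^2>0$. The case $j=2$ gives $\psi''\le K\psi$ on $\mathbb R$, with $K=C\delta^{-2}$. Thus $y=\psi'/\psi$ satisfies $y'\le K-y^2$. If $y<-\sqrt K$ at some point, then $y$ reaches $-\infty$ in finite time, which is impossible. The same argument applies to $\psi(-s)$, so $|\psi'|\le\sqrt K\psi$. This is (9) for $a=b$. The symmetry of $A_n'$ gives the general case.

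**Step 2: an energy estimate.** Assume $\mathrm P(n)$, and drop the index $n$ from $\delta_n$, $A_n$ and $\|\cdot\|_n$. For $0\le j\le k$, put $z_j=\delta^jg_n^{(j)}$ and $z_j^+=\delta^jg_{n+1}^{(j)}$. Differentiating (5) gives
$$z_j^+=(I-A)z_j-b_j,\qquad b_j=\sum_{i=1}^j\binom ji\delta^iA^{(i)}z_{j-i}.$$
Let $Z_j=\sum_{i<j}\|z_i\|$. By (9), $|\langle a,b_j\rangle|\le C\|a\|Z_j$ for all $a$. In particular, $|b_j|\le CZ_j$ by (7).

For $\lambda\in[-\delta^2/2,1]$, we have $(1-\lambda)^2\le1-\lambda+\delta^2$. The spectral theorem therefore gives
$$|(I-A)z|^2\le(1+2\delta^2)|z|^2-\|z\|^2,\qquad\|(I-A)z\|\le\tfrac32\|z\|.$$
Expanding $|z_j^+|^2$ and using Young's inequality,
$$|z_j^+|^2\le(1+2\delta^2)|z_j|^2-\tfrac12\|z_j\|^2+C_1\sum_{i<j}\|z_i\|^2.$$
Choose $\omega\in(0,1)$ with $C_1\omega/(1-\omega)\le\frac14$. For every $k'\le k$, summation gives
$$\sum_{j\le k'}\omega^j|z_j^+|^2\le(1+2\delta^2)\sum_{j\le k'}\omega^j|z_j|^2-\tfrac14\sum_{j\le k'}\omega^j\|z_j\|^2. \tag{10}$$

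Define
$$Q_n=\sum_{j=0}^k\omega^j\delta_n^{2j}|g_n^{(j)}|^2,\qquad V_n=\sum_{j=0}^k\omega^j\delta_n^{2j}\|g_n^{(j)}\|_n^2,\qquad \bar Q_n=\delta_n^{-2\gamma-2}\sup_sQ_n.$$
Since $\delta_{n+1}^2=\delta^2/(1+\delta^2)$, we have $Q_{n+1}=\sum_j\omega^j(1+\delta^2)^{-j}|z_j^+|^2$. Hence (10) implies
$$Q_{n+1}\le(1+2\delta_n^2)Q_n-\tfrac14V_n. \tag{11}$$

The shrinking weights also give decay. For $j<k$, use $(1+\delta^2)^{-j}\le1\le(1+\delta^2)^{-k}+k\delta^2$. Applying (10) with $k'=k$ and with $k'=k-1$ gives
$$Q_{n+1}\le(1+\delta^2)^{-k}(1+2\delta^2)Q_n+3k\delta^2\sum_{j<k}|z_j|^2.$$
By (4) and Lemma 7,
$$3k\sum_{j<k}|z_j|^2\le\omega^k|z_k|_\infty^2+C|g_n|_\infty^2\le\sup_sQ_n+C\delta^{2\gamma+2}.$$
Taking suprema and using (6), we obtain
$$\bar Q_{n+1}\le(1-\delta_n^2/2)\bar Q_n+C\delta_n^2. \tag{12}$$

**Step 3: closing the induction.** Given $n_0$, choose $M$ so large that $|(\phi^{n_0})^{(j)}|\le\frac14$ for $1\le j\le k$, and that the terms with $j\ge1$ contribute at most $1$ to $\bar Q_{n_0}$. Lemma 7 bounds the term with $j=0$, so $\bar Q_{n_0}\le C$.

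Let $n\ge n_0$, and assume $\mathrm P(i)$ for $n_0\le i<n$. This assumption is empty when $n=n_0$. By (12), $\bar Q_i\le C$ for $n_0\le i\le n$. Therefore
$$|g_i^{(j)}|\le C\delta_i^{\gamma+1-j},\qquad n_0\le i\le n,\quad0\le j\le k. \tag{13}$$

For $n_0\le m\le m'\le\min(2m,n)$, summing (11) gives
$$\sum_{i=m}^{m'-1}V_i\le4Q_m+8\sum_{i=m}^{m'-1}\delta_i^2Q_i\le C\delta_m^{2\gamma+2}.$$
This block has at most $\delta_m^{-2}$ terms, and $\delta_i\ge\delta_m/\sqrt2$ on it. By Cauchy–Schwarz,
$$\sum_{i=m}^{m'-1}\|g_i^{(j)}\|_i\le C\delta_m^{\gamma-j}. \tag{14}$$

Now differentiate
$$x_{n,t}=\phi^{n_0}-\sum_{i=n_0}^{n-1}g_i-tg_n.$$
For the first derivative, (13) gives
$$|x_{n,t}'|\le\tfrac14+C\sum_{i\ge n_0}\delta_i^\gamma\le\tfrac14+C\delta_{n_0}^{\gamma-2}.$$
For $j\ge2$, split the sum into blocks starting at $m=n_0,2n_0,4n_0,\dots$, with $m\le n$. Use (8) and (14) on each block, and (7) and (13) on the last term. Since $\delta_n^{j-2}\le\delta_m^{j-2}$,
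$$\delta_n^{j-2}\|x_{n,t}^{(j)}\|_n\le\tfrac12+C\sum_m\delta_m^{\gamma-2}+C\delta_n^{\gamma-1}\le\tfrac12+C\delta_{n_0}^{\gamma-2}.$$
The constants do not depend on $n_0$ or $M$. We can therefore first fix $n_0$ with $C\delta_{n_0}^{\gamma-2}\le\frac12$, and then fix $M$ as above. This proves $\mathrm P(n)$. Consequently, (13) and (14) hold for all $n\ge n_0$.

**Step 4: parts (a) and (c).** Constants may now depend on the chosen $n_0$ and $M$, and may be enlarged to cover $N<n_0$. By (13),
$$\sum_{n\ge N}|g_n'|\le CN^{-(\gamma-2)/2}.$$
Evaluate at $s=0$ and take the supremum over $e$. The Jacobians $D\phi^N$ are then uniformly Cauchy on $\Theta_\rho$, at this rate. Since $\rho$ is arbitrary, $\phi^\infty$ is $C^1$ and $D\phi^\infty$ is their limit. The Jacobians are uniformly bounded on $\Theta_\rho$, so the chain rule gives
$$|\nabla F_N-\nabla J|\le C\big(|\phi^N-\phi^\infty|+|D\phi^N-D\phi^\infty|\big). \tag{15}$$
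Together with Lemma 7, this proves (a).

In case (c), the descent inequality gives $|g_n|\le C\kappa^n$, and (13) gives $|g_n^{(k)}|\le C\delta_n^{-k}$. By (3), $|g_n'|\le C\sqrt{n+1}\,\kappa^{(1-1/k)n}$. Summing over $n\ge N$ and applying (15) proves (c).

**Step 5: part (b).** Let $x=x_{n,t}$ and $\|a\|_{n,t}\le\delta_n^2$. By (1) and Lemma 6(iii),
$$|F(s,x+a)-F(s,x)|\le C\delta_n^2.$$
Since $|a|^2\le2\delta_n^2$, Taylor's formula gives $|\langle\nabla_\phi F(s,x),a\rangle|\le C\delta_n^2$. By homogeneity and (8),
$$|\langle\nabla_\phi F(s,x_{n,t}),a\rangle|\le C\|a\|_n\quad\text{for all }a.$$
Differentiate the identity
$$F_{n+1}-F_n=-\int_0^1\langle\nabla_\phi F(s,x_{n,t}),g_n\rangle\,dt.$$
Using $|x_{n,t}'|\le1$, we obtain $|F_{n+1}'-F_n'|\le C(\|g_n'\|_n+|g_n|)$. By (14) with $j=1$ and Lemma 7, the sum over $n\ge N$ is at most $C\delta_N^{\gamma-1}$. Since $\nabla F_n\to\nabla J$ by (a), this proves (b). $\square$

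### A.3 Proof of Theorem 2

Use the reduction in A.1, and put $u_n=(\phi^n)'$ and $w_n=(\phi^n)''$. Then $w_0=0$ and
$$w_{n+1}=(I-\nabla_\phi^2G)w_n-D^2(\nabla_\phi G)[(1,u_n),(1,u_n)],$$
with the derivatives evaluated at $(s,\phi^n)$.

Suppose that $|u_i|_\infty\le1$ for all $i<n$. By Lemma 7, $|w_{i+1}|\le(1+\eta_i)|w_i|+C$ for these $i$. Hence $|w_i|\le Ci$ for $i\le n$. For $1\le m\le m'\le\min(2m,n)$, inequality (3) with $k=2$ gives
$$|u_{m'}-u_m|_\infty\le C\big(m\,|\phi^{m'}-\phi^m|_\infty\big)^{1/2}\le Cm^{-(\gamma-3)/4}. \tag{16}$$
For $n\ge n_0$, dyadic summation yields
$$|u_n|_\infty\le|u_{n_0}|_\infty+Cn_0^{-(\gamma-3)/4},$$
with $C$ independent of $n_0$ and $M$. Choose $n_0$ so that the last term is at most $\frac12$. Then choose $M$ so that $|u_i|_\infty\le\frac12$ for $i\le n_0$. By induction, $|u_n|_\infty\le1$ and (16) hold for all $n$.

Summing (16) over $m=N,2N,4N,\dots$ gives the rate $N^{-(\gamma-3)/4}$. Under geometric decay, $|\phi^{m'}-\phi^m|_\infty\le C\kappa^m$, and the same sum is at most $C\sqrt N\kappa^{N/2}$. The argument leading to (15) completes the proof. $\square$

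### A.4 Proof of Theorem 3

**The rates.** Take $\Phi=(-2,2)$, $\phi^0=0$, $\alpha=1$ and $a=1/(4\sqrt N)$. Let
$$G=\tfrac12\lambda(\theta)(\phi-a^{\gamma-1})^2,\qquad\lambda(\theta)=(\theta+a)^2+a^2.$$
Then $a^2\le\lambda<1$, and all derivatives of $G$ are bounded independently of $N$. The iterates are $\phi^n=a^{\gamma-1}(1-(1-\lambda)^n)$, and
$$E(\theta,\phi^n)\le\tfrac12\lambda^\gamma e^{-2n\lambda}\le C_\gamma(n+1)^{-\gamma}.$$
The limit $\phi^\infty=a^{\gamma-1}$ is constant in $\theta$, whereas
$$D\phi^N(0)=2Na^\gamma(1-2a^2)^{N-1}\ge4^{-\gamma}N^{-(\gamma-2)/2}.$$
The choice $F=\phi$ gives the first claim of (a). The choice $F=a(\phi-a^{\gamma-1})$ satisfies $J=0$ and $|F|\le\sqrt{2E}$, and gives the second.

**A constant bias.** Take $\Phi=(-\frac12,\frac12)$, $\phi^0=0$, $\alpha=\frac13$, $F=\phi$ and $G=|\phi-\theta|^b/b$, where $3<b\le4$. The error $e_n=|\phi^n-\theta|$ satisfies $e_{n+1}=e_n(1-\alpha e_n^{b-2})$. For $\theta\ne0$, this implies
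$$e_{n+1}^{2-b}\ge e_n^{2-b}+\alpha(b-2).$$
Hence $E(\theta,\phi^n)\le C(n+1)^{-b/(b-2)}$ uniformly, and $J(\theta)=\theta$.

At $\theta=0$, the iterates stay at $0$, where all second derivatives of $G$ vanish. Thus $D\phi^N(0)=0$ and the bias is $1$. The case $b=4$ gives the first claim of (b). Since $G\in C^3$ and $b/(b-2)\uparrow3$ as $b\downarrow3$, we also obtain (c).

**A divergent bias.** Take $\phi=(x,y)\in(-2,2)^2$, $\phi^0=(1,0)$ and $\alpha=10^{-3}$. With $z=y+\theta$, let
$$F=x^2-3z^2,\qquad G=E=F^2/2.$$
The Hessian of $G$ in $\phi$ has norm below $300$, so the step size is admissible. The iteration is
$$x_{n+1}=x_n(1-2\alpha F_n),\qquad z_{n+1}=z_n(1+6\alpha F_n),$$
which gives
$$F_{n+1}=F_n\big[1-\alpha(4x_n^2+36z_n^2)+\alpha^2F_n(4x_n^2-108z_n^2)\big].$$
If $0<F_n\le x_n^2\le1$, the bracket lies in $(0,1-3\alpha x_n^2]$. These inequalities therefore persist, and
$$F_{n+1}\le F_n(1-3\alpha x_n^2)\le F_n(1-3\alpha F_n). \tag{17}$$
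It follows that $F_n\le(1+3\alpha n)^{-1}$. The sequences $x_n$ and $z_n$ are monotone, with $0<x_n\le1$ and $|y_n|<1$. Thus $\mathrm H(\ell,2)$ holds, the iterates converge, $J=0$, and the problem is calibrated.

At $\theta=0$, we have $F_{n+1}=F_n(1-2\alpha F_n)^2$. Hence $1/F_{n+1}\le1/F_n+8\alpha$, and $F_N(0)\ge(1+8\alpha N)^{-1}$.

For $\theta>0$, one step multiplies $x_n^3z_n$ by
$$(1-2\alpha F_n)^3(1+6\alpha F_n)\ge1-36\alpha^2F_n^2.$$
Since $\sum_n36\alpha^2F_n^2\le36\alpha^2+12\alpha<\frac12$, we get $x_n^4\ge x_n^3z_n\ge\theta/2$. By (17),
$$F_N(\theta)\le\exp\big(-3\alpha N\sqrt{\theta/2}\big).$$
At $\theta_N=2(\log N/(\alpha N))^2$, this is at most $N^{-3}$. For large $N$, the mean value theorem gives a point of $(0,\theta_N)$ where
$$|\nabla F_N|\ge\frac{(1+8\alpha N)^{-1}-N^{-3}}{\theta_N}\ge\frac{cN}{\log^2N}.$$
This completes (b). $\square$

### A.5 Proof of Proposition 4

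Write $p$ and $q$ for the two posteriors, $\zeta=\log(q/p)$, $S=\nabla_v\log p(v;\theta)$, and $\pi$ for the density of $v$. All derivatives below are in $v$. For $T(v)=\sum_h|q-p|$, Pinsker's inequality gives $\mathbb ET^2\le2\mathcal G$.

The approximate score is $S-\nabla\zeta$, so
$$\mathcal J_{Bi}-\mathcal J=-2\,\mathbb E\Big\langle S-\tau,\sum_hq\nabla\zeta\Big\rangle+\mathbb E\sum_hq|\nabla\zeta|^2.$$
Both posteriors sum to one, and hence $\sum_hq\nabla\zeta=-\sum_h(q-p)\nabla\log p$. By Cauchy–Schwarz, the first term is at most $C\sqrt{\mathcal J\mathcal G}$ in absolute value.

For the second term, let $W=\pi\sum_h(q-p)\nabla\zeta$. Since $\nabla(q-p)=q\nabla\zeta+(q-p)\nabla\log p$,
$$\operatorname{div}W=\pi\sum_h\Big[q|\nabla\zeta|^2+(q-p)\big(\langle\nabla\log\pi+\nabla\log p,\nabla\zeta\rangle+\operatorname{tr}\nabla^2\zeta\big)\Big].$$
Both $W$ and its divergence are integrable, so $\int\operatorname{div}W=0$. Therefore
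$$\mathbb E\sum_hq|\nabla\zeta|^2\le C\,\mathbb E\big[T(1+|\nabla\log\pi|)\big]\le C\sqrt{\mathcal G}.\qquad\square$$

### A.6 Proof of Corollary 5

Let $b$ be the bias bound of Theorem 1, and let $d_t=\nabla F_N(\theta_t)$. Conditionally on the past,
$$\langle\nabla\mathcal J(\theta_t),\mathbb Ed_t\rangle\ge\tfrac12|\nabla\mathcal J(\theta_t)|^2-\tfrac12b^2,\qquad\mathbb E|d_t|^2\le2\big(|\nabla\mathcal J(\theta_t)|^2+\sigma^2+b^2\big).$$
Smoothness and $\Lambda\beta\le\frac14$ give
$$\mathbb E\mathcal J(\theta_{t+1})\le\mathbb E\mathcal J(\theta_t)-\tfrac\beta4\mathbb E|\nabla\mathcal J(\theta_t)|^2+\tfrac34\beta b^2+\Lambda\beta^2\sigma^2.$$
Summing over $t<T$ and dividing by $\beta T/4$ proves the claim. $\square$
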